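# One Draw or Two? Minimax Limits of Averaged Within-cluster Resampling in a Sparse Logistic Model with Informative Cluster Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** Within-cluster resampling (WCR) handles informative cluster size (ICS) by fitting one random observation per cluster and averaging the fits. Ma, Wang and Jiang (2025a) extended WCR to sparse regression, with rates that do not improve as clusters grow. We determine how far the worst-case mean squared error can be reduced by any fit and any number of resamples. Our setting is an explicit logistic model with $n$ clusters of at least $m$ conditionally independent observations, $s$ relevant covariates among $p$, and $\log n\log(em)\ll\log p\ll n$. If effects may vary between clusters by a fixed amount, the best WCR average has risk of order $\min\{1,s\log p/(n\log(em))\}$. Thus a cluster of size $m$ is worth about $\log m$ observations. Penalized aggregation, with nonrandom penalty levels at most one, improves this rate but is consistent in exactly the same range. In contrast, drawing two observations per cluster attains the minimax rate over all estimators when $m=O(n/\log p)$. The single-draw lower bounds also hold in a Gaussian linear model. The estimators attaining our rates are tailored to the logistic model and may need very many resamples.

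## 1 Introduction

In many longitudinal studies, the number of measurements on a subject is related to the outcome. Generalized estimating equations then overweight large clusters. Hoffman, Sen and Weinberg (2001) introduced WCR to remove this bias; see also Follmann, Proschan and Leifer (2003). In fixed dimension, WCR is asymptotically equivalent to weighting each observation by its inverse cluster size (Williamson, Datta and Satten, 2003). Variants that draw several observations per cluster were studied by Rieger and Weinberg (2002), Chiang and Lee (2008), and Lee, Kim and Skinner (2019).

For high-dimensional data, Ma, Wang and Jiang (2025a) proposed PQL$_{\rm WCR}$. It computes a penalized quasi-likelihood fit on each resample and aggregates the fits by penalized mean regression. Their theorems state an $O_p(\sqrt{s/n})$ error bound when the smallest nonzero coefficient dominates both $\sqrt{s/n}$ and $\sqrt{\log p/n}$. Their weighted estimating equations have the same rate for bounded cluster sizes (Ma, Wang and Jiang, 2025b). Cluster size appears in neither rate. The fixed-dimensional equivalence suggests that a better fit, perhaps a debiased one, and enough resamples should recover the information in large clusters.

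We construct a sparse logistic model in which this is impossible. Under the dimension condition (A1) below, and with a fixed positive bound on heterogeneity between clusters, we obtain three conclusions about mean squared error.

(i) Single-draw WCR can be uniformly consistent if and only if $s\log p=o(n\log(em))$. This holds for plain averaging and for penalized aggregation with nonrandom levels at most one. Unrestricted estimators need only $s\log p=o(nm)$.

(ii) If $s=o(n)$ and $s\log^2p\gg n\log^2(em)$, the signal strength $\sqrt{\log p/n}$ can be reduced by a factor of order $\sqrt{\log(em)}$, and no more, while these WCR estimators keep the risk $O(s/n)$.

(iii) If $m=O(n/\log p)$, a second draw from each cluster removes the loss.

These conclusions come from matching upper and lower bounds for every fixed number of draws and every heterogeneity level in $[0,1]$.

The closest lower bounds are those of Derumigny and Schmidt-Hieber (2023), who showed that in sparse models a small variance forces a bias. Their bounds concern unrestricted estimators of independent data. They cannot simply be applied to a single WCR fit, whose variance may be enormous even when the average is accurate. Their change-of-expectation approach underlies our inequality (8). We add a second constraint, which comes from ICS, and interpolate between the two.

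We also borrow several standard ideas. Making one coefficient depend on a sparse quadratic functional follows Ren et al. (2015) and Cai and Guo (2017). Bounding an algorithm through the degree of its expectation is the polynomial method (Nisan and Szegedy, 1994; Nayak and Wu, 1999). Our upper bounds use majority amplification and unbiased estimation of approximating polynomials (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). Thresholding an average of debiased fits follows Lee et al. (2017).

Section 2 defines the model and the estimators. Section 3 states the rates, Section 4 gives two examples, and Section 5 discusses limitations. All proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm, $\|Z\|_{L^2}=(EZ^2)^{1/2}$, $a\wedge b=\min(a,b)$ and $L=\log p$. The $d$th unit vector is $\mathbf 1_d$, and $H_j$ is the $j$th elementary symmetric polynomial. Soft thresholding is $\mathcal S_u(z)=\operatorname{sgn}(z)(|z|-u)_+$. The symbols $\lesssim,\gtrsim,\asymp$ hide constant factors and apply for all large $n$.

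## 2 Methodology

### 2.1 Problem formulation

An observation is $W=(Y,X_0,X_1,\dots,X_p)\in\{-1,1\}^{p+2}$. Put $\xi_d=X_d(Y+X_0)/2$ for $1\le d\le p$. For $\theta\in[-1,1]^p$, define

$$P_\theta(w)=2^{-p-2}\Big(1+\frac{yx_0}{2}\Big)\prod_{d=1}^p\{1+\theta_d\xi_d(w)\}.\tag{1}$$

Given $(Y,X_0)$, the variables $X_d$ are independent with means $\theta_d(Y+X_0)/2$. Since $P_\theta(Y=X_0)=3/4$, the statistic $V_d=4\xi_d/3$ has mean $\theta_d$.

Suppose $\|\theta\|\le1/2$. Taking the ratio of (1) at $y=1$ and $y=-1$ gives the exact logistic regression $\operatorname{logit}P_\theta(Y=1\mid X)=X^T\beta(\theta)$, where

$$\beta_0(\theta)=\log3+\frac12\sum_{d=1}^p\log(1-\theta_d^2),\qquad \beta_d(\theta)=\operatorname{artanh}\theta_d\quad(d\ge1).\tag{2}$$

On this ball, $\beta_0\ge1/2$, $\|\beta\|\le3/2$, and

$$\|\theta-\theta'\|\le\|\beta(\theta)-\beta(\theta')\|\le2\|\theta-\theta'\|.$$

The design is well conditioned: the covariance of $X$ has eigenvalues in $[7/16,25/16]$.

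We observe $n$ independent and identically distributed clusters $(W_{i1},\dots,W_{iM_i})$. For $1\le s\le p$, $m\ge1$ and $0\le\tau\le1$, let $\mathcal C=\mathcal C(s,m,\tau)$ consist of the cluster laws with the following properties.

- Each cluster has a random type $T$ that determines its size $M\ge m$. Given $T$, its observations are independent and identically distributed.
- A randomly chosen member has law $P_\theta$ for some $\|\theta\|\le1/2$.
- The vector $\vartheta(T)=E(V\mid T)$ vanishes outside a nonrandom set $S$ with $|S|\le s$, and $E\|\vartheta(T)-\theta\|^2\le\tau^2$.

The target is the marginal coefficient vector $\beta(\theta)$. The parameter $\tau$ bounds the variation of effects between clusters, and hence the strength of ICS. For instance, let $\theta_d=0$, and let the sizes $m$ and $m+1$ be equally likely, with observation laws $P_{\theta-\tau\mathbf 1_d}$ and $P_{\theta+\tau\mathbf 1_d}$. Size is then informative when $\tau>0$, and a randomly chosen member has law $P_\theta$.

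### 2.2 WCR estimation with an arbitrary fit

Fix $r\ge1$. A resample consists of $r$ uniform draws with replacement from each cluster, so ordinary WCR has $r=1$. A *fit* is any function $F$ from resamples to $\mathbb R^{p+1}$. It may depend on $(n,p,s,m,\tau)$ and may tune itself on the resample.

Let $\tilde\beta^{(1)},\dots,\tilde\beta^{(K)}$ be its values on $K$ independently drawn resamples, and let $\bar\beta$ be their mean. Write $\bar F=E(\bar\beta\mid\text{data})$. We allow $K=\infty$, meaning $\bar\beta=\bar F$.

The aggregation step of Ma, Wang and Jiang (2025a) minimizes $K^{-1}\sum_k\|\tilde\beta^{(k)}-\beta\|^2+\sum_d\lambda_d|\beta_d|$. Its solution is

$$\hat\beta_d=\mathcal S_{\lambda_d/2}(\bar\beta_d),\qquad 0\le d\le p.\tag{3}$$

We allow all nonrandom levels $\lambda_d\in[0,1]$. In our model, the levels prescribed by their Theorem 2 tend to zero.

Define the minimax risks

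$$R_r^{\rm avg}=\inf_{F,K}\sup_{\mathcal C}E\|\bar\beta-\beta\|^2,\qquad R_r^{\rm pen}=\inf_{F,K,\lambda}\sup_{\mathcal C}E\|\hat\beta-\beta\|^2.$$

Let $R^*$ be the minimax risk over all estimators based on the full data. Then $R^*\le R_r^{\rm pen}\le R_r^{\rm avg}$.

## 3 Theoretical properties

The quantities $p,s,m,\tau$ may depend on $n$. We need one condition.

**(A1)** $\log n\cdot\log(em)=o(L)$ and $L=o(n)$.

It holds in the regime $\log p=n^\alpha$, $0<\alpha<1$, of Ma, Wang and Jiang (2025a) whenever $m$ grows at most polynomially in $n$.

Set $t=\tau$ if $r=1$, and $t=0$ if $r\ge2$. Define

$$\kappa=\frac{L}{\log(e+mt^2+mL/n)},\qquad v=\frac1m+t^2+\frac\kappa n,\qquad \epsilon_r^2=\frac{v\kappa}{n}.\tag{4}$$

**Theorem 1.** Under (A1), with constants depending only on $r$,

$$R_r^{\rm avg}\asymp1\wedge\Big(s\epsilon_r^2+\frac{\tau^2}{n}\Big),\qquad R_r^{\rm pen}\asymp1\wedge\Big(\frac{sL}{nm}+\frac{\tau^2}{n}+s^2\epsilon_r^4\Big),$$

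whereas

$$R^*\asymp1\wedge\Big(\frac{sL}{nm}+\frac{\tau^2}{n}\Big).$$

The rate for $R^*$ follows from standard arguments and serves as a benchmark. Heterogeneity adds only $\tau^2/n$ to it, and the same is true for $r\ge2$. For $r=1$, heterogeneity also enters $\epsilon_1$, where it multiplies the cost of dimension. Evaluating (4) gives the following.

**Corollary 1.** Assume (A1), fix $\tau\in(0,1]$, and put $\delta_n^2=L/\{n\log(em)\}$. With constants depending on $\tau$,

$$R_1^{\rm avg}\asymp1\wedge s\delta_n^2,\qquad R_1^{\rm pen}\asymp1\wedge\Big(\frac{sL}{nm}+\frac1n+s^2\delta_n^4\Big).$$

Each tends to zero if and only if $s\log p=o(n\log(em))$. If $m=O(n/L)$, then $R_2^{\rm avg}\asymp R^*$.

Penalized aggregation therefore beats every plain average in order when $m\to\infty$ and $s\delta_n^2\to0$. It does not enlarge the range of consistency.

The next theorem identifies the signal strength needed for the oracle rate $s/n$. Let $\mathcal C_c$ be the set of laws in $\mathcal C$ whose nonzero coefficients all satisfy $|\beta_d|\ge c\delta_n$.

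**Theorem 2.** Assume (A1), fix $\tau\in(0,1]$, and let $r=1$ and $s\le n$. There are constants $0<c_1<c_2$, depending on $\tau$, with the following properties.

(i) Some WCR average has risk $O\{s/(nm)+1/n\}$ uniformly over $\mathcal C_{c_2}$.

(ii) Over $\mathcal C_{c_1}$, every WCR average has maximum risk $\gtrsim1\wedge s\delta_n^2$, and every estimator (3) has maximum risk $\gtrsim1\wedge s^2\delta_n^4$.

Both bounds in (ii) are of larger order than $s/n$ if $s=o(n)$ and $sL^2\gg n\log^2(em)$. The latter condition holds for every $s\ge1$ when $\log p=n^\alpha$, $\alpha>1/2$, and $m$ is polynomial in $n$.

An informal explanation of the difference between one draw and two may be useful. To separate a weak signal from exponentially many null coordinates, an estimator must change rapidly with the mean of the cluster averages $U_i$ of $V_d$. With one draw, it is affine in each cluster's empirical distribution. The basic oscillating statistic of this kind is $\prod_i(1+\mathrm i\omega U_i)$. Its second moment, $(1+\omega^2EU_i^2)^n$, explodes under heterogeneity. With two draws, one can use the factors $1+\mathrm i\omega U_i-\omega^2U_i^2$, which have modulus at most one when $|\omega U_i|\le1$. The same polynomial is the stable amplification factor in Matsuno's (1966) time-stepping scheme.

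## 4 Examples

**Example 1 (binary responses).** Take $\tau=1/2$ and $\log p\asymp m\asymp n^{1/2}$. Theorem 1 gives the following orders of risk.

| $s$ | One draw, averaged | One draw, penalized | Two draws, averaged | All estimators |
|---|---|---|---|---|
| $n^{1/4}$ | $n^{-1/4}/\log n$ | $n^{-1/2}/\log^2n$ | $n^{-3/4}$ | $n^{-3/4}$ |
| $n^{1/2}$ | $1/\log n$ | $1/\log^2n$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $n^{3/4}$ | $1$ | $1$ | $n^{-1/4}$ | $n^{-1/4}$ |

**Example 2 (continuous responses).** Let $X_0,Z_0,\dots,Z_p$ be independent standard normal variables. Set $Y=X_0+Z_0$ and $X_d=\theta_dY+Z_d$, and call the resulting law $G_\theta$. Then $Y$ follows a homoscedastic Gaussian linear regression on $X$, with

$$\beta(\theta)=(1,\theta^T)^T/(1+\|\theta\|^2).$$

Let $\mathcal G$ consist of the cluster laws such that:

- $M\ge m$, and the observations are independent and identically distributed given $M$;
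- a randomly chosen member has law $G_\theta$ with $\|\theta\|\le1/2$;
- all but $s$ of $X_1,\dots,X_p$ are standard normal and independent of everything else.

**Theorem 3.** Assume (A1) and $r=1$, and consider fits that are square integrable under each $G_\theta^{\otimes n}$. Over $\mathcal G$, every WCR average has maximum risk $\gtrsim1\wedge s\delta_n^2$, and every estimator (3) has maximum risk $\gtrsim1\wedge s^2\delta_n^4$. Some full-data estimator has maximum risk $O\{sL/(nm)+s/n\}$.

For $m\ge\log p$, the oracle rate is thus available in $\mathcal G$ with no signal strength condition. These WCR estimators cannot attain it when $s=o(n)$ and $sL^2\gg n\log^2(em)$.

## 5 Discussion

In our logistic model, heterogeneity limits single-draw WCR to a logarithmic gain in the range of consistency, even with unlimited computation. The relevant feature of ICS is the variation of effects between clusters. Revealing the cluster sizes to the fit would not change Theorem 1, because the two types in its proof may be given the same size.

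The results have three limitations. They concern mean squared error, so they do not rule out guarantees that hold only in probability or only for variable selection. They do not cover medians of fits, other nonlinear aggregation rules, or levels $\lambda_d$ chosen from the full data. Finally, the upper bounds establish sharpness but are not practical proposals. Whether an efficient two-draw procedure attains the full-data rate for general designs remains open.

## Appendix

### A.1 Preliminaries

Write $\epsilon=\epsilon_r$ and take $n$ large. With $a=e+mt^2+mL/n$, we have $\sqrt a\le a/\log a\le emv\le a^2$. Hence

$$L/2\le\kappa\log(emv)\le2L.\tag{5}$$

By (A1), $\log n\ll\kappa\le L$ and $nm=p^{o(1)}$. In particular, $e^{-\kappa}$ and $p^{-1}$ decay faster than every power of $n$. Using (5) and $\log(emv)\le mv$, we obtain

$$\max\{n^{-2},L/(2nm)\}\le\epsilon^2\le3L/n\to0.\tag{6}$$

We use Bernstein's classical growth inequality. If a polynomial $f$ of degree at most $D$ is bounded by $B$ on $[-h,h]$, then $|f(z)|\le B|\zeta+\sqrt{\zeta^2-1}|^D$. Here $\zeta=z/h$, and the branch has modulus at least one. That modulus is at most $|\zeta|+\sqrt{|\zeta|^2+1}\le e^{|\zeta|}$, so

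$$|f(z)|\le Be^{D|z|/h}\qquad(z\in\mathbb C).\tag{7}$$

### A.2 Signals that WCR averages cannot follow

Put $c=1/(500r)$, $x=c\epsilon$ and $s'=\min\{s,\lfloor\epsilon^{-2}\rfloor\}$.

**Lemma 1.** Let $f(z)=\sum_jf_jz^j$ be a polynomial with coefficients in a Euclidean space. Suppose that for all $j\ge1$,

$$\|f_j\|^2\le\frac{2B^2}{p}\frac{(nm)^j}{j!}.\tag{8}$$

Suppose also that one of the following holds for all $j\ge1$:

$$\|f_j\|^2\le B^2(4n/v)^j/j!;\tag{9}$$

$$v\le3\kappa/n\quad\text{and}\quad\|f_j\|\le B(4ern/j)^j.\tag{10}$$

Then $\|f(x)-f(0)\|\le3Be^{-\kappa/8}$.

*Proof.* For $1\le j\le\kappa/8$, use (8), (5) and $mv\ge1$ to get

$$\|f_j\|^2x^{2j}\le\frac{2B^2}{p}(mv)^j\frac{(c^2\kappa)^j}{j!}\le\frac{2B^2}{p}(emv)^{\kappa/8}\le2B^2p^{-3/4}.$$

These terms contribute at most $(\sqrt2L/8)Bp^{-3/8}\le Bp^{-1/8}\le Be^{-\kappa/8}$.

For $j>\kappa/8$, (9) and $j!\ge(j/e)^j$ give $\|f_j\|x^j\le B(32ec^2)^{j/2}$. Under (10), $x\le\sqrt3c\kappa/n$, so $\|f_j\|x^j\le B(32\sqrt3\,erc)^j$. Both bounds are at most $Be^{-j}$. Their sum over $j>\kappa/8$ is at most $2Be^{-\kappa/8}$. ∎

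Let $E_\theta$ denote expectation when all clusters have size $m$ and all $nm$ observations are independent with law $P_\theta$.

**Lemma 2.** Let $F$ be a function of a resample with values in a Euclidean space. Suppose $E\|\bar F\|^2\le B^2$ throughout $\mathcal C$. Then some $\theta^\dagger\in\{0,x\}^p$ with exactly $s'$ nonzero entries satisfies

$$\|E_{\theta^\dagger}\bar F-E_0\bar F\|\le3s'Be^{-\kappa/8}.$$

*Proof.* Let $\theta\in\{0,x\}^p$ have fewer than $s'$ nonzero entries. By induction, it suffices to find $d$ with $\theta_d=0$ such that setting $\theta_d=x$ changes $E_\theta\bar F$ by at most $3Be^{-\kappa/8}$.

Call $d$ free if $\theta_d=0$. We have $\|\theta\|\le1/4$, and at least $p/2$ indices are free because $s'\le n^2$. For free $d$, put

$$f^d(z)=E_\theta\Big[\bar F\prod_{i\le n,\,l\le m}\{1+z\xi_d(W_{il})\}\Big].$$

By (1), $f^d(z)=E_{\theta+z\mathbf 1_d}\bar F$ for $z\in[-1,1]$. Its $j$th coefficient is $f_j^d=E_\theta[\bar FH_{j,d}]$, where $H_{j,d}$ is $H_j$ evaluated at the $nm$ variables $\xi_d(W_{il})$.

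Under $P_\theta$, the free $\xi_d$ are centered and mutually orthogonal, with second moments at most one. Hence the variables $H_{j,d}$, for $j\ge1$ and free $d$, are mutually orthogonal, and $E_\theta H_{j,d}^2\le(nm)^j/j!$. Bessel's inequality yields

$$\sum_{d\text{ free}}\sum_{j\ge1}\|f_j^d\|^2\frac{j!}{(nm)^j}\le B^2.$$

Some free $d$ therefore satisfies (8). Fix it and write $f=f^d$. At least one of the three summands of $v$ is at least $v/3$.

*Case 1: $1/m\ge v/3$.* Then (8) implies (9).

*Case 2: $t^2\ge v/3$.* Here $r=1$ and $t=\tau$. Give the clusters independent uniform types $T_i\in\{-1,1\}$, sizes $m+(T_i+1)/2$, and observation laws $P_{\theta+\tau T_i\mathbf 1_d}$. This law belongs to $\mathcal C$. Since a resample has one observation per cluster,

$$E(\bar F\mid T_1,\dots,T_n)=\int F(w)\prod_{i=1}^n\{1+\tau T_i\xi_d(w_i)\}\,dP_\theta^{\otimes n}(w).$$

Replacing every $\tau T_i$ by $z$ gives $f(z)$. Thus $E[\bar FH_j(T_1,\dots,T_n)]=\tau^jf_j$. The Cauchy–Schwarz inequality gives $\tau^{2j}\|f_j\|^2\le B^2\binom nj$, which implies (9).

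*Case 3: $\kappa/n\ge v/3$.* The statistic $\bar F$ is an average of functions of at most $rn$ observations, so $f$ has degree at most $rn$. For real $|z|\le1/4$, the law defining $E_{\theta+z\mathbf 1_d}$ belongs to $\mathcal C$, so $\|f(z)\|\le B$. Apply (7) to each real unit projection of $f$. Cauchy's estimate on $|z|=j/(4rn)$ then gives (10).

Lemma 1 completes the step in all three cases. ∎

### A.3 Polynomial screening

Let $N=\lfloor n/2\rfloor$. Let $U_1,\dots,U_N$ be independent and identically distributed in $[-4/3,4/3]$, with mean $\mu\in[-1/2,1/2]$ and variance $w$.

For a real polynomial $g$ of degree at most $N$, let $\Pi g$ be the unique symmetric polynomial that is affine in each of $N$ variables and equals $g$ on the diagonal. By uniqueness,

$$\Pi g(U)=\sum_j\frac{g^{(j)}(\mu)}{j!}\binom Nj^{-1}H_j(U_1-\mu,\dots,U_N-\mu).$$

The summands are orthogonal; this is Hoeffding's (1948) decomposition. Hence $E\,\Pi g=g(\mu)$ and, whenever $\sigma^2\ge ew/N$,

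$$E(\Pi g)^2=\sum_j\Big\{\frac{g^{(j)}(\mu)}{j!}\Big\}^2\binom Nj^{-1}w^j\le E|g(\mu+\sigma Z)|^2.\tag{11}$$

Here $Z$ is standard complex normal, so $|Z|^2$ is standard exponential. The inequality uses $\binom Nj^{-1}\le(j/N)^j\le j!(e/N)^j$ and $E|Z|^{2j}=j!$.

**Lemma 3.** There are an absolute constant $C_*$ and a real polynomial $\chi(U_1,\dots,U_N)$, depending only on $(n,p,m,\tau,r)$ and of degree at most $r$ in each variable, such that whenever $w\le2/m+\tau^2$:

(a) $E\chi^2\le2$;

(b) $E\chi^2\le2p^{-4}$ if $\mu=0$ and $w\le2/m$;

(c) $E(1-\chi)^2\le2e^{-\kappa}$ if $|\mu|\ge C_*\epsilon$.

*Proof for $r=1$.* For an integer $D\ge1$, define $q$ by

$$q(\sin\varphi)=\{\sin(D\varphi)/(D\sin\varphi)\}^2.$$

This is a polynomial of degree at most $2D$. It satisfies $q(0)=1$ and $0\le q(z)\le1\wedge(Dz)^{-2}$ on $[-1,1]$.

Put $C_1=2e^4$ and $y=6C_1D^2|z|^2$. We claim that for all $z\in\mathbb C$ and $u\in\{q,1-q\}$,

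$$|q(\mu+z)|+|1-q(\mu+z)|\le e^y,\qquad |u(\mu+z)|\le2u(\mu)+e^y-1.\tag{12}$$

By (7), $|u(\mu+z)|\le e^{4D|z|}$. If $D|z|\ge1/2$, then $2e^{4D|z|}\le e^{12D^2|z|^2}$, and both claims follow.

Suppose $D|z|\le1/2$, and abbreviate $u(\mu),u'(\mu)$ to $u,u'$. Cauchy's estimate bounds the $j$th Taylor coefficient at $\mu$ by $e^4D^j$. Therefore

$$|u(\mu+z)-u-u'z|\le C_1D^2|z|^2.$$

The real number $z=-u'/(2C_1D^2)$ has modulus at most $1/(4D)$. Nonnegativity of $u(\mu+z)$ at this value gives $u'^2\le4C_1D^2u$. For $u>0$, we have $|u+u'z|\le u+u'\operatorname{Re}z+u'^2|z|^2/(2u)$. If $u=0$, then $u'=0$. In either case,

$$|u(\mu+z)|\le u+u'\operatorname{Re}z+3C_1D^2|z|^2.$$

Adding these bounds for $q$ and $1-q$ cancels the linear terms and proves the first claim. The second follows from $|u'z|\le u+C_1D^2|z|^2$.

Now choose $\rho=\lceil4\kappa\rceil$ and $D=\lfloor\{N/(600eC_1\rho v)\}^{1/2}\rfloor\asymp1/\epsilon$. Define

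$$g=\sum_{j=\rho}^{2\rho}\binom{2\rho}{j}(1-q)^jq^{2\rho-j}.$$

Since $v\ge\kappa/n$, $\rho\le5\kappa$ and $n\le3N$, its degree is at most $4\rho D\le N$. Set $\chi=\Pi g$. At the point $\mu+z$, (12) gives

$$|g|\le e^{2\rho y},\qquad |g|\le(4|1-q|e^y)^\rho,\qquad |1-g|\le(4|q|e^y)^\rho.$$

Apply (11) with $\sigma^2=2ev/N$ and $z=\sigma Z$. Then $\rho y\le|Z|^2/50$, so $E\chi^2\le Ee^{4|Z|^2/50}\le2$. This proves (a).

If $|\mu|\ge4/D$, then $q(\mu)\le1/16$, and (12) gives $|q(\mu+z)|\le1/8+e^y-1\le e^{8y}/8$. Consequently,

$$E(1-\chi)^2\le4^{-\rho}Ee^{18|Z|^2/50}\le2e^{-\kappa}.$$

This proves (c).

For (b), use $\sigma^2=2e/(mN)$, so that $\rho y\le|Z|^2/(50mv)$. By (12), $|1-q(z)|\le ye^y$. Since $E(|Z|^{4\rho}e^{|Z|^2/2})=2^{2\rho+1}(2\rho)!\le2(4\rho)^{2\rho}$, we get

$$E\chi^2\le E\{(4y)^{2\rho}e^{4\rho y}\}\le2\Big(\frac{16}{50mv}\Big)^{2\rho}\le2(emv)^{-2\rho}\le2p^{-4}.$$

The last step uses (5).

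*Proof for $r\ge2$.* Now $v=1/m+\kappa/n$. Put $\rho=\lceil8\kappa\rceil$, and choose $4\rho$ disjoint blocks of indices, each of size $b=\lfloor N/(4\rho)\rfloor\asymp n/\kappa$. For large $n$, $bv\ge1/100$, so $\Omega=(200bv)^{-1/2}\le3/4$. For $0\le\omega\le\Omega$,

$$|1+\mathrm i\omega U_i-\omega^2U_i^2|^2=1-\omega^2U_i^2+\omega^4U_i^4\le1.$$

Each block $I$ therefore defines a number in $[0,1]$:

$$A_I=\frac12-\frac1{2\Omega}\operatorname{Re}\int_0^\Omega\prod_{i\in I}(1+\mathrm i\omega U_i-\omega^2U_i^2)\,d\omega.$$

Let $\chi$ be the probability of at least $\rho$ successes in $4\rho$ independent trials with success probabilities $A_I$. It is affine in each $A_I$, hence of degree at most two in each $U_i$. Also $0\le\chi\le1$, which proves (a).

By independence of the blocks, $E\chi=P\{\operatorname{Bin}(4\rho,\gamma)\ge\rho\}$, where

$$\gamma=\frac12-\frac1{2\Omega}\operatorname{Re}\int_0^\Omega h(\omega)^b\,d\omega,\qquad h(\omega)=1+\mathrm i\omega\mu-\omega^2\nu,\qquad\nu=EU_1^2.$$

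Jensen's inequality gives $|h|\le1$ on $[0,\Omega]$.

In case (b), $h=1-\omega^2w$, so $\gamma\le b\Omega^2w/2\le1/(200mv)$. By (5),

$$E\chi^2\le E\chi\le(16\gamma)^\rho\le(emv)^{-\rho}\le p^{-4}.$$

For $\mu\ne0$, write $h^b=(h^{b+1})'/\{(b+1)h'\}$ and integrate by parts:

$$\Big|\int_0^\Omega h^b\,d\omega\Big|\le\frac1{b+1}\Big\{\frac2{|\mu|}+\int_0^\infty\frac{2\nu\,d\omega}{\mu^2+4\nu^2\omega^2}\Big\}\le\frac4{b|\mu|}.$$

Thus $\gamma\ge3/8$ once $|\mu|\ge16/(b\Omega)\asymp\epsilon$. Hoeffding's inequality then gives $E(1-\chi)^2\le1-E\chi\le e^{-\rho/8}\le e^{-\kappa}$, proving (c). ∎

### A.4 Proof of Theorem 1

**Step 1: the unrestricted lower bound.** Put $s''=\min\{s,\lfloor nm/L\rfloor\}$ and $u^2=L/(8nm)$. Choose $s''$ disjoint blocks of at least $\sqrt p$ coordinates each. In every block, independently set one uniformly chosen coordinate of $\theta$ to $u$, leaving the rest zero. Use clusters of $m$ independent observations.

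Given the other blocks, each candidate has Kullback–Leibler divergence at most $nmu^2=L/8$ from the law in which this block is zero. By Fano's inequality, every rule misidentifies the coordinate with probability at least $1/2$. The candidates' coefficient vectors are at least $\sqrt2u$ apart within the block. Summing over blocks gives $R^*\ge s''u^2/4\gtrsim1\wedge sL/(nm)$.

Next use types $T=\pm1$ with observation laws $P_{\tau T\mathbf 1_1}$, and compare $ET=1/(2\sqrt n)$ with $ET=0$. The divergence between the data laws is at most $1/4$, while $\theta_1$ differs by $\tau/(2\sqrt n)$. The two-point bound gives $R^*\gtrsim\tau^2/n$.

**Step 2: the unrestricted upper bound.** Put $U_{id}=M_i^{-1}\sum_lV_d(W_{il})$ and $\bar U_d=n^{-1}\sum_iU_{id}$. Then $EU_{id}=\theta_d$ and

$$w_d:=\operatorname{Var}U_{id}\le\frac2m+\operatorname{Var}\vartheta_d(T),\qquad\sum_{d\in S}\frac{w_d}n\le\Delta:=\frac{2s}{nm}+\frac{\tau^2}n.$$

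For $d\notin S$, Hoeffding's inequality conditional on the types gives $P(|\bar U_d|>u)\le2e^{-nmu^2/4}$. With $\lambda=8\sqrt{L/(nm)}\le1$, it follows that

$$E\,\mathcal S_{\lambda/2}(\bar U_d)^2\le4p^{-4}\qquad(d\notin S).\tag{13}$$

The thresholded vector therefore estimates $\theta$ with risk at most $s\lambda^2/2+2\Delta+4p^{-3}$. Project it onto $\{\|\theta\|\le1/2\}$ and apply the Lipschitz map (2). Together with the estimator $0$, this proves the upper bound for $R^*$.

**Step 3: the WCR lower bounds.** Let $R$ be the maximum risk of the estimator under consideration. We may assume $R\le1$. By (6), $s'e^{-\kappa/8}=o(x^2)$.

For a plain average, Jensen's inequality gives $E\|\bar F-\beta\|^2\le R$. Lemma 2 applies with $B=3$, and

$$\sqrt{s'}\,x\le\|\beta(\theta^\dagger)-\beta(0)\|\le2\sqrt R+9s'e^{-\kappa/8}.$$

Hence $R\gtrsim s'\epsilon^2\asymp1\wedge s\epsilon^2$.

For the estimator (3), $|\bar\beta_0-\hat\beta_0|\le1/2$. Lemma 2 therefore applies to the scalar coordinate $F_0$, again with $B=3$. The difference $\bar\beta_0-\lambda_0/2-\hat\beta_0$ vanishes when $\hat\beta_0>0$. Otherwise its modulus is at most $1\le2|\hat\beta_0-\beta_0|$, because $\beta_0\ge1/2$. Thus $|E\bar F_0-\lambda_0/2-\beta_0|\le3\sqrt R$ throughout $\mathcal C$. By (2),

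$$s'x^2/2\le\beta_0(0)-\beta_0(\theta^\dagger)\le6\sqrt R+9s'e^{-\kappa/8}.$$

Hence $R\gtrsim1\wedge s^2\epsilon^4$. Step 1 supplies the remaining terms of both lower bounds.

**Step 4: the WCR upper bounds.** If $s\epsilon^2>1$, use $F=0$. Otherwise (6) gives $s\le\min(n^2,nm)$. This is the only restriction on $s$ used in (14)–(16).

Every polynomial in $U_{1d},\dots,U_{nd}$ of degree at most $r$ in each variable has the form $\bar F$. To obtain $F$, replace each power $U_{id}^j$ by the product of $V_d$ over the first $j$ draws from cluster $i$. Sums of such statistics have the same form. We take $K=\infty$. A sufficiently large finite $K$ also works, since $F$ has a finite domain.

Let $\chi_d$ be the polynomial of Lemma 3 evaluated at $U_{1d},\dots,U_{Nd}$. Consider the functions

$$g_0(z)=\tfrac12\log(1-z^2),\qquad g_1(z)=\operatorname{artanh}z,\qquad g_2(z)=\operatorname{artanh}z-z.$$

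For each such $g$, let $\tilde g$ be its Taylor polynomial at zero of degree $\ell=\lceil8\log_2n\rceil$. Put $\hat g_d=\Pi\tilde g(U_{N+1,d},\dots,U_{2N,d})$, which is independent of $\chi_d$.

All the Taylor coefficients have modulus at most one. On $[-1/2,1/2]$, we therefore have $|\tilde g-g|\le n^{-8}$ and $|\tilde g^{(j)}|/j!\le2^{j+1}$. Since $w_d\le2$ and $\ell=o(N)$, the terms with $j\ge2$ in (11) sum to at most

$$4\sum_{j=2}^{\ell}(4jw_d/N)^j\lesssim(w_d/n)^2.$$

For $d\in S$, Lemma 3(a) and (c) now give

$$\|\chi_d\hat g_d-g(\theta_d)\|_{L^2}\lesssim|\tilde g'(\theta_d)|\sqrt{\frac{w_d}n}+\frac{w_d}n+n^{-8}+|g(\theta_d)|\,I(|\theta_d|<C_*\epsilon).\tag{14}$$

For $d\notin S$, Lemma 3(b) gives $\|\chi_d\hat g_d\|_{L^2}\lesssim p^{-2}$.

Let $s_0$ be the number of indices with $0<|\theta_d|<C_*\epsilon$. On $[-1/2,1/2]$, we have $|g_1(z)|,|\tilde g_0'(z)|\le2|z|$ and $|g_0(z)|,|g_2(z)|\le z^2$. Set

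$$\bar\beta_0=\log3+\sum_{d=1}^p\chi_d\hat g_{0,d}.$$

Apply Minkowski's inequality and (14), using $\sum_{d\in S}|\theta_d|\sqrt{w_d/n}\le\sqrt\Delta/2$ and $\Delta\le3$. This yields

$$E(\bar\beta_0-\beta_0)^2\lesssim\Delta+s_0^2\epsilon^4+n^{-12}.\tag{15}$$

For plain averaging, set $\bar\beta_d=\chi_d\hat g_{1,d}$ for $d\ge1$. Then

$$\sum_{d\ge1}E(\bar\beta_d-\beta_d)^2\lesssim\Delta+s_0\epsilon^2+n^{-12}.\tag{16}$$

By (6) and $s\epsilon^2\le1$, these bounds give $R_r^{\rm avg}\lesssim s\epsilon^2+\tau^2/n$.

For penalized aggregation, keep $\bar\beta_0$ and take $\lambda_0=0$. For $d\ge1$, set $\bar\beta_d=\bar U_d+\chi_d\hat g_{2,d}$ and $\lambda_d=\lambda$. If $d\in S$, then

$$|\hat\beta_d-\beta_d|\le\lambda/2+|\bar U_d-\theta_d|+|\chi_d\hat g_{2,d}-g_2(\theta_d)|.$$

If $d\notin S$, then $|\hat\beta_d|\le|\mathcal S_{\lambda/2}(\bar U_d)|+|\chi_d\hat g_{2,d}|$. Combining (13)–(15) gives $R_r^{\rm pen}\lesssim sL/(nm)+\tau^2/n+s^2\epsilon^4$. ∎

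### A.5 Proof of Theorem 2

For fixed $\tau>0$, we have $\epsilon_1\asymp\delta_n$. Choose $c_2$ so that $c_2\delta_n\ge2C_*\epsilon_1$. Then $s_0=0$ on $\mathcal C_{c_2}$, and (15)–(16) prove (i).

For large $n$, $\kappa/n<\tau^2/3\le v/3$, so Case 3 of Lemma 2 does not occur. Every law used in that lemma and in Step 3 then has $\theta\in\{0,x\}^p$. These laws belong to $\mathcal C_{c_1}$ if $c_1\delta_n\le x$. Step 3 therefore proves (ii). ∎

### A.6 Proof of Theorem 3

Use (4) with $t=1$, so that $v\le3$ and $\epsilon\asymp\delta_n$. We repeat Lemma 2 with $G_\theta$ in place of $P_\theta$ and increments of size $x/2$. For free $d$, replace $\xi_d$ by

$$\psi_d=\frac1x\Big(\frac{dG_{\theta+x\mathbf 1_d/2}}{dG_\theta}-1\Big)=\frac{\exp(xYX_d/2-x^2Y^2/8)-1}{x}.$$

Given $Y$, these variables are independent and centered. Also $E\psi_d^2=\{(1-x^2)^{-1/2}-1\}/x^2\le1$. The Bessel argument again gives a free $d$ satisfying (8), and now $f(x)=E_{\theta+x\mathbf 1_d/2}\bar F$.

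To verify (9), draw $W\sim G_\theta$ and round $\psi_d(W)$ randomly to a neighboring integer $T$, so that $E(T\mid W)=\psi_d(W)$. Then $ET=0$ and $ET^2\le5/4$. Fix a bijection $\iota$ from the integers to the nonnegative integers. A cluster of type $T$ consists of $m+\iota(T)$ independent draws from the conditional law of $W$ given $T$.

The other free covariates remain independent noise, so this law belongs to $\mathcal G$. A cluster's type and its sampled observation have the joint law of $(T,W)$. Therefore

$$E[\bar FH_j(T_1,\dots,T_n)]=\int F(w)H_j\{\psi_d(w_1),\dots,\psi_d(w_n)\}\,dG_\theta^{\otimes n}(w)=f_j.$$

The Cauchy–Schwarz inequality gives $\|f_j\|^2\le B^2(5n/4)^j/j!$, which implies (9).

The conclusion of Lemma 2 thus holds with $\theta^\dagger\in\{0,x/2\}^p$. In this model $\|\beta\|\le1$, $\beta_0\ge4/5$, and

$$\|\beta(\theta^\dagger)-\beta(0)\|\ge\|\theta^\dagger\|/2,\qquad\beta_0(0)-\beta_0(\theta^\dagger)\ge\|\theta^\dagger\|^2/2.$$

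Step 3 gives both lower bounds.

For the upper bound, put

$$\bar U_d=\sum_{i,l}\frac{Y_{il}X_{il,d}}{2nM_i},\qquad\hat\sigma^2=\sum_{i,l}\frac{Y_{il}^2}{(2nM_i)^2}.$$

Then $E\bar U_d=\theta_d$, $\operatorname{Var}\bar U_d\lesssim1/n$ and $E\hat\sigma^2\le1/(2nm)$. For a noise covariate, $\bar U_d$ is $N(0,\hat\sigma^2)$ given the responses and sizes. Soft thresholding at $2\hat\sigma\sqrt L$ leaves a conditional second moment of at most $\hat\sigma^2p^{-2}$. Each of the at most $s$ other coordinates has risk $O\{1/n+L/(nm)\}$. Project onto $\{\|\theta\|\le1/2\}$ and apply the Lipschitz map $\beta(\cdot)$. ∎

## References

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

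Chiang, C.-T. and Lee, K.-Y. (2008). Efficient estimation methods for informative cluster size data. *Statist. Sinica* 18.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51. arXiv:2006.00278.

Follmann, D., Proschan, M. and Leifer, E. (2003). Multiple outputation: inference for complex clustered data by averaging analyses from independent data. *Biometrics* 59.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.

Hoffman, E. B., Sen, P. K. and Weinberg, C. R. (2001). Within-cluster resampling. *Biometrika* 88.

Lee, D., Kim, J. K. and Skinner, C. J. (2019). Within-cluster resampling for multilevel models under informative cluster size. *Biometrika* 106.

Lee, J. D., Liu, Q., Sun, Y. and Taylor, J. E. (2017). Communication-efficient sparse regression. *J. Mach. Learn. Res.* 18.

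Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Ma, Y., Wang, H. and Jiang, X. (2025a). Penalized quasi-likelihood for high-dimensional longitudinal data via within-cluster resampling. arXiv:2501.01021.

Ma, Y., Wang, H. and Jiang, X. (2025b). Penalized weighted GEEs for high-dimensional longitudinal data with informative cluster size. arXiv:2501.00839.

Matsuno, T. (1966). Numerical integrations of the primitive equations by a simulated backward difference method. *J. Meteor. Soc. Japan* 44.

Nayak, A. and Wu, F. (1999). The quantum query complexity of approximating the median and related statistics. *Proc. STOC*.

Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43.

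Rieger, R. H. and Weinberg, C. R. (2002). Analysis of clustered binary outcomes using within-cluster paired resampling. *Biometrics* 58.

Williamson, J. M., Datta, S. and Satten, G. A. (2003). Marginal analyses of clustered data when cluster size is informative. *Biometrics* 59.
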